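# Layer Dynamics of Saturating Neural Nets: Deep Collapse from Random Initialisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjacent layers of a linear neural net grow at the same rate. It has been suggested that the upper layers of a nonlinear net recover this symmetry, because they learn to treat all samples of a class alike. We study this question for wide tanh nets trained by gradient flow on the cross-entropy loss, from Gaussian initialisation and without regularisation. For any binary dataset with normalised, non-parallel inputs, we show that any prescribed number of upper layers collapse, provided the net is sufficiently deep and wide. Each such layer maps the two classes to opposite vertices of a cube, and the weight matrices between these layers become rank one and aligned. Their growth rates separate: each layer grows like the logarithm of the layer above it. For nearly orthogonal inputs, every layer collapses. The proof shows that collapse passes from a layer to the one below it, one layer at a time.

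## 1 Introduction

Much of what is known about layer dynamics rests on one identity. In a linear net, gradient flow conserves $W_{l+1}^TW_{l+1}-W_lW_l^T$ [Arora et al., 2018]. On separable data this forces the layers to grow together and to approach aligned rank-one matrices [Ji and Telgarsky, 2019]. ReLU nets conserve the diagonal of this matrix [Du et al., 2018].

[Basu et al., 2019] asked how much of the full symmetry survives nonlinearity. They argued that, above some layer and after some time, samples with the same label become indistinguishable, and they conjectured that the symmetry returns in those layers. Their conjecture concerns ReLU nets, although their general model also includes saturating activations. The mechanism they describe is a form of what is now called deep neural collapse, following [Papyan et al., 2020]. In tanh nets, a related compression of the hidden layers was reported by [Shwartz-Ziv and Tishby, 2017] and attributed to saturation by [Saxe et al., 2018].

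Existing proofs of collapse or alignment use further structure. [Súkeník et al., 2023] study global optima with unconstrained features. [Le and Jegelka, 2022] and [Jacot et al., 2025] take the upper layers to be linear, and the latter use weight decay. [Min et al., 2025] treat one hidden layer and orthogonally separable data.

General theories of training do not resolve the question either. The margin theory of [Lyu and Li, 2020] and [Ji and Telgarsky, 2020] needs homogeneity. Its extension by [Cai et al., 2025] describes the limiting direction of the whole parameter vector, which does not detect layers of lower growth order. The tangent kernel [Jacot et al., 2018] describes wide nets while the weights stay near their initial values, whereas cross-entropy sends them to infinity.

In this work we follow a randomly initialised tanh net from the kernel regime to infinite time. Our main result, Theorem 6, gives sign vectors $\mathbf s_l$ such that, in the upper layers,

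$$
h_l(x_i)\to y_i\mathbf s_l,\qquad \frac{W_l(t)}{\Lambda_l(t)}\to\frac{\mathbf s_l\mathbf s_{l-1}^T}{g\sqrt{n_{l-1}}}.
$$

Here $h_l$ is the output of layer $l$, $n_l$ its width, $g$ the gain, and

$$
\Lambda_L(t)=\tfrac12\log t,\qquad \Lambda_l(t)=\log\Lambda_{l+1}(t).
$$

The data need not be linearly separable. The initial weights are neither small nor aligned, and the activations are nonlinear from the start.

Section 2 shows that a collapsed block of layers acts as an exponential loss, and that on orthogonal inputs this loss makes the next layer collapse. Section 3 linearises wide lower layers in order to repeat this step and reach general data. Section 4 concludes.

## 2 Saturating Neural Networks

Take a training set $\{x_i,y_i\}_{i=1}^m$ with $x_i\in\mathbb R^d$ and $y_i=\pm1$. Let $\sigma=\tanh$, $g>0$ and $n_L=1$. The net is

$$
h_0=x,\qquad z_l=\alpha_{l-1}W_lh_{l-1},\qquad h_l=\sigma(z_l),
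$$

with the tangent kernel scaling $\alpha_0=1$, $\alpha_l=g/\sqrt{n_l}$. Reading $(1+h_L)/2$ as the probability of the label $+1$, the cross-entropy loss is

$$
\mathcal L=\sum_i\ell(y_iz_L(x_i)),\qquad \ell(z)=\log(1+e^{-2z}).
$$

The net is odd in $x$, so in all proofs we replace $x_i$ by $y_ix_i$ and take every label to be $+1$. The subscript $l,ij$ means layer $l$, sample $i$, unit $j$. Gradient flow for $\theta=(W_1,\dots,W_L)$ is

$$
\dot W_l=\alpha_{l-1}\sum_i\delta_{l,i}h_{l-1,i}^T,\qquad
\delta_{l,ij}=\sigma'(z_{l,ij})\,b_{l,ij},\qquad
b_{l,i}=\alpha_lW_{l+1}^T\delta_{l+1,i}, \tag{1}
$$

with $b_{L,i}=1/(1+h_{L,i})$. The outgoing weight vector $v$ of a hidden unit $(l,j)$ therefore satisfies

$$
\tfrac12\tfrac{d}{dt}|v|^2=\sum_ib_{l,ij}h_{l,ij}. \tag{2}
$$

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\asymp$ for equality up to positive constant factors. The flow exists for all time, since $|\theta(t)-\theta(0)|^2\le t\mathcal L(0)$. To *flip* a hidden unit is to negate its incoming and outgoing weights, which is a symmetry of the flow. We will often use that $\log\sigma'$ and $\log(1-\sigma)$ are 2-Lipschitz.

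We first note that equal growth fails on every trajectory whose loss becomes small.

**Theorem 1.** *Let $L\ge2$, with any data, widths and initialisation. If $\mathcal L<\log2$ at some time, then $|W_L|\asymp\log t$ and $|W_1|=O(\log\log t)$.*

*Proof.* The first claim follows from the smoothed margin argument of [Lyu and Li, 2020]. Put $f=\ell^{-1}(\mathcal L)>0$ and $\rho=|W_L|$, and use the clock $d\tau=(1-\sigma(f))\,dt$, so that $\theta'=\nabla f$.

We have $z_{L,i}\ge f$. Since $-\ell'=2(1-e^{-\ell})$, the derivatives $\partial f/\partial z_{L,i}$ are positive with sum in $[1,m]$. Hence $f/\rho\le\rho'\le mg$ and $f'\ge(\rho')^2\ge\rho'f/\rho$. Thus $f/\rho$ is nondecreasing, and it is at most $g$. It follows that $f\asymp\rho\asymp\tau\asymp\log t$. Moreover $\int|\theta'|^2d\tau\le f$, so $|\theta|=O(\tau)$ and

$$
B:=2+\int_0^t\sum_{i,j}|b_{1,ij}|\,dt=O(\tau^L).
$$

For the first layer we use a variant of the perceptron cycling theorem [Block and Levin, 1970]. Suppose a path satisfies $\dot u\in\operatorname{span}\{x_i:|u\cdot x_i|\le Z\}$. We claim its diameter is $O(Z)$.

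Let $d_k$ be the supremum of the diameters of such paths that meet at most $k$ of the slabs $|u\cdot x_i|\le Z$, so $d_0=0$. Such a path stays within $d_{k-1}$ of each slab it meets, because an excursion outside that slab meets at most $k-1$ slabs. The difference of two of its points lies in the span of the corresponding $x_i$, and has inner product $O(Z+d_{k-1})$ with each of them. So $d_k\le C(Z+d_{k-1})$, which proves the claim.

For a row $u$ of $W_1$, the terms of (1) with $|u\cdot x_i|>\log B$ contribute $O(1)$ in total on $[0,t]$. Subtract their integral and apply the claim with $Z=\log B+O(1)$. ∎

To describe the layers in between, fix a level $q\le L$ and define

$$
F=-\tfrac12\log\sum_{i,j}e^{-2z_{q,ij}},\quad p_{ij}=e^{2F-2z_{q,ij}},\quad
\dot\tau=\sum_{i,j}\delta_{q,ij},\quad \pi_{ij}=\frac{\delta_{q,ij}}{\dot\tau},\quad w=|W_{q+1}|.
$$

Thus $F\le\min z_{q,ij}\le F+O(1)$. From now on, primes on evolving quantities denote derivatives in this clock $\tau$. Statements involving $w$ are omitted when $q=L$.

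We call a trajectory **locked at level $q$** if, after flipping some units, all entries of $W_{q+1},\dots,W_L$ are eventually positive, and

$$
F\to\infty,\qquad F\asymp\tau,\qquad \log w\sim F.
$$

Locking determines the growth of everything above level $q$.

**Lemma 2.** *If a trajectory is locked at level $q$, then for $l>q$ every $z_{l,ij}$ and every entry of $g\sqrt{n_{l-1}}\,W_l$ is asymptotic to $\Lambda_l$.*

*Proof.* Eventually the entries of these matrices increase, and $h_q,\dots,h_L$ are bounded below by a positive constant. For a unit $(l,j)$ with $l>q$, put

$$
U=g^2\int\sum_i\delta_{l,ij}\,dt,\qquad B=\int\sum_ib_{l,ij}\,dt.
$$

If $B\to\infty$ then $U\to\infty$, since otherwise the incoming weights are bounded and $\sigma'(z_{l,ij})$ is bounded below. All incoming weights then diverge. We have $B\asymp t$ for $l=L$. For $l<L$, (2) gives $B\to\infty$ once the outgoing weights diverge. By downward induction all entries diverge, and all activations in layers $q,\dots,L$ tend to 1.

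The incoming weights are now asymptotic to $U/(g\sqrt{n_{l-1}})$, and $z_{l,ij}\sim U$. Therefore $\dot B=e^{(2+o(1))U}\dot U$, and $U\sim\frac12\log B$. For $l=L$ this is $\Lambda_L$. For $l<L$, (2) gives $B\sim|v|^2/2$, so $U\sim\log\Lambda_{l+1}$ by induction. ∎

The main task is to prove that locking occurs. The next lemma says that the layers above $q$ act on those below as an exponential loss.

**Lemma 3.** *Suppose that at time $t_0$ every entry of $\alpha_{l-1}W_l$, for $l>q$, is at least 2. Suppose also that on $[t_0,t_1]$*

$$
F\ge1,\qquad e^{3F/4}\le w\le e^{5F/4}. \tag{3}
$$

*Then on this interval*

$$
\pi_{ij}=p_{ij}\exp\big(O(e^{-3F/4})\big),\qquad (w^2)'\asymp e^{2F}. \tag{4}
$$

*For a unit $(l,j)$ with $q<l<L$, let $U$ be the sum of row $j$ of $\alpha_{l-1}W_l$. Its outgoing vector satisfies*

$$
|v|\le Ce^U,\qquad |v|\,\sigma'(z_{l,ij})\le C. \tag{5}
$$

*The constants depend only on $m,g,n_q,\dots,n_L$ and a bound on $W_{q+1}(t_0),\dots,W_L(t_0)$.*

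*Proof.* All activations in layers $l\ge q$ are at least $3/4$, and the weights above level $q$ increase. For a unit above level $q$,

$$
\tfrac34U\le z_{l,ij}\le U,\qquad \dot U\asymp\sum_i\delta_{l,ij}.
$$

By (2), $\frac d{dt}|v|^2\le Ce^{2U}\dot U$. This gives (5), since $\sigma'(z_{l,ij})\le4e^{-3U/2}$. The same bound holds when $h_q$ is replaced by any point of $[3/4,1]^{n_q}$.

We claim that all $b_{q,ij}$ agree up to factors $\exp(O(e^{-3F/4}))$. This is immediate for $q=L$, so let $q<L$.

*Dependence on $i$.* We have $1-h_{q,ij}\le2e^{-2F}$. Hence $z_{q+1}$ varies between samples by $O(we^{-2F})=O(e^{-3F/4})$. By (5), so does every higher pre-activation. Now $b_{q,ij}$ is a sum over paths to the output. Each path contributes a product of positive weights, factors $\sigma'(z_l)$ with $q<l<L$, and $1-\sigma(z_L)$. The Lipschitz bounds on the logarithms give the claim.

*Dependence on $j$.* Write $W=W_{q+1}$. By (3),

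$$
|\dot W_{kj}-\dot W_{kj'}|\le3e^{-2F}\dot W_{kj}\le3W_{kj}^{-8/5}\dot W_{kj}.
$$

So entries in one row differ by $O(1)$, and it suffices to show that every entry is at least $cw$.

Within a row of any matrix above level $q$, growth rates differ by a factor of at most $4/3$, so the entries are comparable. If $W$ has two rows $k,k'$, applying this to $W_{q+2}$ gives $b_{q+1,ik'}\ge c\,b_{q+1,ik}$. Whenever $U_{k'}\le\frac34U_k$, we also have $0<z_{q+1,ik'}\le z_{q+1,ik}$, and hence $\dot U_{k'}\ge c\,\dot U_k$. Thus $U_{k'}/U_k$ is bounded below, which proves the claim.

Finally, $\sigma'(z_{q,ij})=4e^{-2z_{q,ij}}\exp(O(e^{-2F}))$. The claim and (2) now give (4). ∎

We can now show that locking descends by one layer. The widths are arbitrary, and nothing is assumed about the initial signs in that layer.

**Theorem 4.** *Let $L\ge2$, and let the inputs be orthogonal with $|x_i|^2=\kappa>0$. For Lebesgue-almost every initialisation, a trajectory that is locked at level 2 is locked at level 1.*

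*Proof.* Use $F,p,\pi,\tau$ for level 2. Write $u_{ij}=z_{1,ij}$, $h_{ij}=\sigma(u_{ij})$, $z_{ik}=z_{2,ik}$, $V=W_2$ and $\alpha=\alpha_1$. By Lemma 2, Lemma 3 applies at all large times, so $\pi_{ik}=p_{ik}(1+O(e^{-c\tau}))$. The flow is

$$
V_{kj}'=\alpha\sum_i\pi_{ik}h_{ij},\qquad
\cosh^2(u_{ij})\,u_{ij}'=\kappa\alpha\sum_k\pi_{ik}V_{kj}. \tag{6}
$$

For each $j$ it conserves

$$
\kappa\sum_kV_{kj}^2-\sum_i\sinh^2u_{ij}. \tag{7}
$$

Conserved quantities of this type appear in [Zhao et al., 2023].

*Step 1: the rows of $V$ stay together.* Let a bar denote the mean over $k$, and put $\tilde V_{kj}=V_{kj}-\bar V_j$. Then

$$
\tfrac12(|\tilde V|^2)'=\sum_{i,k}\pi_{ik}(z_{ik}-\bar z_i).
$$

Since $p_{ik}$ decreases strictly with $z_{ik}$, Chebyshev's sum inequality gives

$$
\sum_kp_{ik}(z_{ik}-\bar z_i)\le0, \tag{8}
$$

with equality only if $z_{ik}$ is independent of $k$. Thus $(|\tilde V|^2)'\le Ce^{-c\tau}|\tilde V|$, and $|\tilde V|\le C_0$. Enlarge $C_0$ so that $|\bar V_j|\le2C_0$ for all $j$ at the time these estimates begin.

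*Step 2: each unit is bounded or collapses.* Let $J$ be the set of $j$ for which $\bar V_j$ is unbounded. It is nonempty because $F\to\infty$. For $j\notin J$, (7) shows that all $u_{ij}$ are bounded.

Take $j\in J$, flipped so that $\bar V_j$ is unbounded above. By (7), there is $C_1$ such that $|\bar V_j|\le2C_0$ implies $|u_{ij}|\le C_1$ for every $i$. During an excursion of $\bar V_j$ above $2C_0$, every $u_{ij}$ increases by (6), and so stays at least $-C_1$. When $\bar V_j$ is large enough, (7) therefore forces some $u_{ij}$ above $C_1$. That excursion can never end.

Put $\pi_i=\sum_k\pi_{ik}$. From then on,

$$
(e^{2u_{ij}})'\asymp\pi_i\bar V_j,\qquad \pi_i(1-h_{ij})\le Cu_{ij}'.
$$

Since $\bar V_j=O(\tau)$, (7) gives $u_{ij}\le\log\tau+O(1)$. Integrating $\bar V_j'=\frac{\alpha}{n_2}\sum_i\pi_ih_{ij}$ now gives $\bar V_j\sim\alpha\tau/n_2$. Consequently,

$$
e^{2u_{ij}}\asymp P_i:=1+\int\pi_i\tau\,d\tau\qquad(j\in J).
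$$

We next show that no sample is left behind. We have

$$
z_{ik}=\alpha\sum_{j\in J}\bar V_j-r_i+O(1),\qquad r_i=\alpha\sum_{j\in J}\bar V_j(1-h_{ij})\asymp\frac{\tau}{P_i}.
$$

Put $E=\sum_iP_i^{-1}$. A sample with the largest $r_i$ has $\pi_i\ge c$ and $P_i^{-1}\ge cE$. Hence $E'\le-c\tau E^2$, so $E=O(\tau^{-2})$ and

$$
u_{ij}=\log\tau+O(1)\qquad\text{for all }i\text{ and all }j\in J. \tag{9}
$$

If $J$ contains every unit, then $V$ is eventually positive and $|V|\asymp\tau$. The clock of level 1 is $\kappa^{-1}\sum u_{ij}$ up to a constant, so (9) shows that the trajectory is locked at level 1.

It remains to show that trajectories with $N\ge1$ units outside $J$ form a null set.

*Step 3: the bounded units approach saddles.* Let $Y$ be the parameter subspace consisting of the rows $j\notin J$ of $W_1$, the columns $j\notin J$ of $V$, and the mean-zero parts of the columns $j\in J$ of $V$. Let $P_Y$ be the orthogonal projection onto $Y$. The path $\omega=P_Y\theta$ is bounded. On $Y$ define

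$$
\zeta_{ik}=\alpha\sum_{j\in J}\tilde V_{kj}+\alpha\sum_{j\notin J}V_{kj}h_{ij},\qquad
G=-\tfrac12\log\sum_{i,k}e^{-2\zeta_{ik}},\qquad \hat p_{ik}=e^{2G-2\zeta_{ik}}.
$$

By (9), $z_{ik}=\alpha\sum_{J}\bar V_j+\zeta_{ik}+O(1/\tau)$. Hence $\pi=\hat p+O(1/\tau)$ and $\omega'=\nabla G(\omega)+O(1/\tau)$. It follows that $G'\ge\frac12|\nabla G|^2-C\tau^{-2}$, so $\int|\nabla G|^2d\tau<\infty$. By uniform continuity, $\nabla G(\omega)\to0$, and so $\omega'\to0$.

We claim that at every critical point, $\nabla^2G$ has exactly $N$ positive eigenvalues. The derivative of $G$ along a scaling of $\tilde V$ vanishes there. By the equality case of (8), applied to $\zeta$, the weights $\hat p_{ik}$ are independent of $k$. The derivatives in $u_{ij}$ then give $\bar V_j=0$ for $j\notin J$.

Write $\partial$ for differentiation in a direction $\xi$, and put $\hat p_i=\sum_k\hat p_{ik}$. At any point,

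$$
\nabla^2G[\xi]=\sum_{i,k}\hat p_{ik}\,\partial^2\zeta_{ik}-2\operatorname{Var}_{\hat p}(\partial\zeta). \tag{10}
$$

At a critical point the first term is $2\alpha\sum_{j\notin J}\partial\bar V_j\sum_i\hat p_i\,\partial h_{ij}$. The form is thus nonpositive on the subspace of codimension $N$ where these $\partial\bar V_j$ vanish.

Conversely, given $a\in\mathbb R^N$ and a small $\lambda>0$, choose $\partial h_{ij}=a_j$ and $\partial V_{kj}=\lambda a_j$ for $j\notin J$. Vary one column in $J$ by $-\sum_{j\notin J}V_{kj}a_j$, which has mean zero in $k$. Then $\partial\zeta=O(\lambda|a|)$, and (10) equals $2\alpha\lambda|a|^2-O(\lambda^2|a|^2)$. This is positive for $a\ne0$, proving the claim.

The limit set of $\omega$ is compact. So for some $\mu>0$, the top $N$ eigenvalues of $\nabla^2G(\omega)$ are eventually at least $4\mu$, and the others are at most $o(1)$. Let $\Pi$ be the orthogonal projection onto the top $N$ eigenvectors. The spectral gap and $\omega'\to0$ give $\Pi'\to0$.

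*Step 4: the full loss has the same instability.* We claim that, throughout the ball of radius $r\le1$ about $\theta(t)$,

$$
-\frac{\nabla^2\mathcal L[\xi]}{\dot\tau}\le\nabla^2G[P_Y\xi]+(Cr+o(1))|\xi|^2. \tag{11}
$$

We also claim that for $\xi\in Y$, the left side differs from $\nabla^2G[\xi]$ by at most this error term. Here $\dot\tau$ and $\nabla^2G$ are evaluated on the trajectory, and $o(1)$ refers to $t\to\infty$.

By (3), (5) and (9), $|v|\sigma'(z)$ is bounded along the trajectory for every hidden unit. Induction over the layers shows that, within the ball, each pre-activation changes by $O(r)$ and $|\partial z_l|\le C|\xi|$. Thus each $\sigma'(z)$, and each $\delta_{l,ij}$ with $l\ge2$, changes by a factor $e^{O(r)}$.

Differentiating twice and using $\sigma''=-2\sigma\sigma'$ gives $-\nabla^2\mathcal L[\xi]=\sum T_{l,ij}$, where

$$
\begin{aligned}
T_{l,ij}&=2\alpha_l(\xi_{l+1}^T\delta_{l+1,i})_j\,\partial h_{l,ij}-2h_{l,ij}\delta_{l,ij}(\partial z_{l,ij})^2\qquad(l<L),\\
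T_{L,i}&=-(1+h_{L,i})\,\delta_{L,i}(\partial z_{L,i})^2.
\end{aligned}
$$

For $2\le l<L$, Lemma 2 bounds the absolute value of the first term by $C\delta_{l,ij}|\xi||\partial z_{l,ij}|/\Lambda_{l+1}$. We treat the layers in turn.

- *Layer 1.* Units in $J$ contribute $O(\dot\tau|\xi|^2/\tau)$. The others contribute $\sum\delta_{2,ik}\,\partial^2\zeta_{ik}$.

- *Layer 2.* Up to the stated error, the contribution is $-2\dot\tau\sum\hat p_{ik}(\partial z_{ik})^2$, where
$$
\partial z_{ik}=\alpha\sum_J\partial\bar V_j+\partial\zeta_{ik}+O(|\xi|/\tau).
$$
A second moment is at least the variance, which gives the upper bound. For $\xi\in Y$ the first sum vanishes, and the mean of $\partial\zeta$ is $\nabla G\cdot\xi$. The second moment and the variance then agree up to the stated error.

- *Layers $l\ge3$, upper bound.* We have $T_{L,i}\le0$. For $l<L$, maximising over $\partial z_{l,ij}$ gives $T_{l,ij}\le C\delta_{l,ij}|\xi|^2/\Lambda_{l+1}^2$. Following a single backpropagation path down to layer 2 gives $\dot\tau\ge c\,\delta_{l,ij}e^{-C\Lambda_{l-1}}$; this uses Lemma 2 and $z_2=O(\tau)=O(\Lambda_2)$. Since $\Lambda_{l+1}=\exp\exp\Lambda_{l-1}$, these terms are at most $o(\dot\tau)|\xi|^2$.

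- *Layers $l\ge3$, with $\xi\in Y$.* The first term of $T_{l,ij}$ vanishes. Also $\partial z_{l,i}=\Gamma\,\partial z_{2,i}$, where $\Gamma$ is the Jacobian of $z_l$ with respect to $z_2$. This matrix has positive entries, satisfies $\Gamma^T\delta_{l,i}=\delta_{2,i}$, and has norm $O(we^{-2F})=o(1)$. Hence $\sum_j\delta_{l,ij}(\partial z_{l,ij})^2=o(\dot\tau)|\xi|^2$.

Comparison with (10) proves both claims.

*Step 5: unstable trajectories form a null set.* Since $\theta$ diverges, the usual saddle avoidance theorem [Lee et al., 2016] does not apply. We use the cone argument from stable manifold theory directly.

Let $\tilde\theta$ be another trajectory and put $\xi=\tilde\theta(t)-\theta(t)$. While $|\xi|\le r$, we have $\xi'=M\xi$, where $M$ is the average of $-\nabla^2\mathcal L/\dot\tau$ along the segment between the two points. Put $\xi_+=\Pi\xi$, $\xi_-=\xi-\xi_+$ and $Q=|\xi_+|^2-|\xi_-|^2$. As $M$ is symmetric, the cross terms cancel and

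$$
\tfrac12Q'=M[\xi_+]-M[\xi_-]+\xi^T\Pi'\xi.
$$

Choose $r$ small and then $t_0$ large. Steps 3 and 4 give $Q'\ge\mu Q$ whenever $t\ge t_0$, $Q>0$ and $|\xi|\le r$. We may also assume

$$
|\nabla G(\omega(t))|<\mu r\qquad(t\ge t_0). \tag{12}
$$

If $Q(t_0)>0$ and $|\xi(t_0)|<r$, then $|\xi|$ eventually reaches $r$, with $|\xi_+|\ge r/\sqrt2$. At that time

$$
|\nabla G(P_Y\tilde\theta)-\nabla G(\omega)|\ge4\mu r/\sqrt2-Cr^2\ge2\mu r,
$$

so $\tilde\theta$ violates (12).

Group the exceptional trajectories by $J$, their flips, and rational choices of $\mu,r,t_0$. There are countably many groups. Within a group, each point $\theta(t_0)$ is the vertex of a truncated open cone containing no other such point. By the Lebesgue density theorem, these points form a null set. The time-$t_0$ flow is a diffeomorphism onto its image, so the corresponding initialisations also form a null set. ∎

## 3 Linearisation of Wide Layers

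Theorem 4 needs orthogonal inputs that do not move. A wide random layer supplies these approximately, for a limited time. We show that this time is long enough for the layers above it to lock, and that they stay locked after the approximation fails.

Split the net into a *backbone* of $D\ge0$ layers and a *head* starting at level $q=D+1$. The backbone may have its own learning rate $\eta>0$. Dividing its weights by $\sqrt\eta$ gives coordinates in which training is again gradient flow. Let $\Theta$ collect layers $1,\dots,q$ in these coordinates, and put $\Delta=|\Theta-\Theta(0)|$.

The head receives the bounded features $\phi_i=\alpha_Dh_{D,i}$. Its *state* is $S=(z_q,W_{q+1},\dots,W_L)$, and

$$
\dot z_q=\mathsf K(\Theta)\,\delta_q,
$$

where the tangent kernel $\mathsf K$ is the Gram matrix of the gradients $\nabla_\Theta z_{q,ij}$. Replacing $\mathsf K$ by $\kappa I$ gives the *reference flow*. This is the flow of the head alone, trained on orthogonal inputs of squared norm $\kappa$.

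**Lemma 5.** *Suppose the reference flow from $S_0$ is locked at the first level of the head. There is $\epsilon_1>0$, and for every $A\ge1$ there is $R_0\ge1$, with the following property. The full net is locked at level $q$ whenever $|S(0)-S_0|<\epsilon_1$ and, for some $R\ge2AR_0$:*

1. *$\|\mathsf K-\kappa I\|\le\epsilon_1$ for $\Delta\le R_0$;*
2. *the Gram matrix of the $\phi_i$ is at least $I/A$ for $\Delta\le R/A$;*
3. *$|W_q(0)|\le AR$, and $|\nabla z_{q,ij}|\le A(1+\Delta/R)^A$ everywhere.*

*Proof.* Apply the flips of the reference trajectory. By Lemma 2, that trajectory satisfies the hypotheses of Lemma 3 strictly from some time $t_0$ on. Fix $T>t_0$ at which its $F$ is large compared with the constants of Lemma 3, $\kappa$ and $1/\kappa$.

On $[0,T]$ we have $\Delta\le\sqrt{T\mathcal L(0)}\le R_0/2$ if $R_0$ is large. Take $\epsilon_1<\kappa/2$ small. By hypothesis 1 and Grönwall's inequality, the true state is then as close as we wish to the reference state on $[0,T]$. So Lemma 3 applies to it from $t_0$, with constants independent of $T$, and (3) is strict on $[t_0,T]$.

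For $t\ge T$, consider the interval on which (3) holds together with

$$
|\nabla F|\ge e^{-F/8},\qquad \max_{i,j}|\nabla z_{q,ij}|\le e^{F/8}. \tag{13}
$$

We have $\Theta'=\sum\pi_{ij}\nabla z_{q,ij}$ and $\nabla F=\sum p_{ij}\nabla z_{q,ij}$. Hence (4) gives

$$
|\Theta'-\nabla F|\le e^{-F/4}|\nabla F|,\qquad F'\asymp|\nabla F|^2,\qquad F'\ge\tfrac12|\nabla F||\Theta'|. \tag{14}
$$

Thus $F$ increases, and $ce^{7F/4}\le d(w^2)/dF\le Ce^{9F/4}$. For large $F$ this derivative lies strictly between those of $e^{3F/2}$ and $e^{5F/2}$, so (3) remains strict. We check that (13) also remains strict, in three successive phases.

*Until $\Delta$ reaches $R_0$.* Here $|\nabla z_{q,ij}|^2\le2\kappa$, and $|\nabla F|^2=p^T\mathsf Kp\ge\gamma_1^2$ with $\gamma_1^2=\kappa/(2mn_q)$. So (13) is strict by the choice of $T$. At the end of this phase, (14) gives $F\ge\gamma_1R_0/4$. By choosing $R_0$, we make this as large as required in terms of $A$.

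*Until $\Delta$ reaches $R/A$.* The gradient in $W_q$ alone gives $|\nabla F|\ge\gamma_2:=(Amn_q)^{-1/2}$. Also $|\nabla z_{q,ij}|\le A2^A$, so (13) is strict. At the end of this phase, $F\ge\gamma_2R/(4A)$ and $\rho:=|W_q|\le2AR$. Hence $F/\rho\ge2\gamma$, where $\gamma=\gamma_2/(16A^2)$ does not depend on $R$.

*Afterwards.* We use a perturbed form of the margin argument. Since $z_q$ is linear in $W_q$,

$$
\rho|\nabla F|\ge\sum p_{ij}z_{q,ij}\ge F.
$$

Together with (14), this gives

$$
\frac{\rho'}{\rho}\le(1+e^{-F/4})\frac{|\nabla F|^2}{F}\le(1+3e^{-F/4})\frac{F'}F.
$$

The total decrease of $\log(F/\rho)$ is therefore less than $\log2$, and $|\nabla F|\ge F/\rho\ge\gamma$. By (14), $\Delta\le R/A+2F/\gamma$. Hence $|\nabla z_{q,ij}|\le A(2+2F/\gamma)^A$, and (13) is again strict.

All these estimates thus hold for every $t\ge T$. In particular, $F'$ is bounded below by a positive constant and above by a polynomial in $F$. Bounded features give $F\le C\rho$ and $\rho'\le C$.

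If $\tau$ were bounded, then $F$, $\Theta$ and $w$ would be bounded, and by (5) so would all higher weights. Then $\dot\tau$ would be bounded below, a contradiction. Hence $F\asymp\tau\to\infty$. Integrating the second part of (4) gives $\log w\sim F$. ∎

To verify the hypotheses, give all backbone layers width $n$. Initialise all weights as independent centred Gaussians, with variance $\beta$ in the first layer and variance 1 elsewhere. Let $X$ be the input Gram matrix and $\eta_l$ the learning rate of layer $l$. Define $\Sigma_1=\beta X$, $K_1=\eta_1X$ and, with $Z\sim\mathcal N(0,\Sigma_l)$,

$$
\begin{aligned}
(\Sigma_{l+1})_{ii'}&=g^2\,\mathbb E[\sigma(Z_i)\sigma(Z_{i'})],\\
(K_{l+1})_{ii'}&=\eta_{l+1}(\Sigma_{l+1})_{ii'}+g^2\,\mathbb E[\sigma'(Z_i)\sigma'(Z_{i'})]\,(K_l)_{ii'}.
\end{aligned}\tag{15}
$$

We use the standard linearisation theorem for wide nets [Jacot et al., 2018; Lee et al., 2019; Liu et al., 2020] in the following form. *For fixed $D\ge1$, data, $n_q$ and $R_0$, as $n\to\infty$, the initial Gram matrix of the $\phi_i$ tends to $\Sigma_q$, and $\sup_{\Delta\le R_0}\|\mathsf K-K_q\otimes I\|$ tends to zero, both in probability.*

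**Corollary 5.1.** *Fix a head and $\kappa,\nu>0$. Start the reference flow with independent $\mathcal N(0,\nu)$ pre-activations and standard Gaussian upper weights. Suppose it locks at its first level with probability greater than $1-\epsilon$. Then there is $\epsilon_2>0$ such that, for any backbone and data with*

$$
\|\Sigma_q-\nu I\|\le\epsilon_2,\qquad \|K_q-\kappa I\|\le\epsilon_2,
$$

*the full net locks at level $q$ with probability greater than $1-\epsilon$, for all large $n$.*

*Proof.* Take a compact set of locking reference states with probability greater than $1-\epsilon$. Cover it by finitely many of the balls from Lemma 5. Choose $\epsilon_2$ smaller than $\nu/2$ and than each of their radii. Given the backbone, $z_q(0)$ is Gaussian, with covariance tending to $\Sigma_q\otimes I$. So for small $\epsilon_2$ and large $n$, the initial state lies in this cover with probability at least a fixed number greater than $1-\epsilon$.

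If $D=0$, the three hypotheses of Lemma 5 are immediate for large $A$ and $R$. Otherwise take $R=\sqrt n$. With probability tending to one, $\|W_l(0)\|\le C\sqrt n$ for $l\le q$, and $|W_q(0)|\le C\sqrt n$. The chain rule then bounds the Jacobian of each $z_l$, $l\le q$, with respect to $\Theta$ by $C(1+\Delta/\sqrt n)^D$. In particular, $\phi_i$ moves by at most $C\Delta/\sqrt n$ while $\Delta\le\sqrt n$.

This gives hypotheses 2 and 3 with $A$ independent of $n$. Once $A$, and hence $R_0$, is fixed, the linearisation theorem gives hypothesis 1. ∎

For $g>1$, let $\nu_*$ be the positive solution of $\nu=g^2\,\mathbb E\,\sigma(\sqrt\nu Z)^2$, where $Z$ is standard normal. It exists and is unique because the right side divided by $\nu$ decreases from $g^2$ to 0. Put $\chi=g^2\,\mathbb E\,\sigma'(\sqrt{\nu_*}Z)^2$. This is the factor by which one random layer amplifies squared gradients [Poole et al., 2016]. We can now state the main result.

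**Theorem 6.** *Fix $m$, a head depth $H\ge2$ and $\epsilon>0$, and let $L=D+H$. Initialise all weights as independent standard Gaussians, and let the labels be arbitrary. Consider either of the following settings.*

*(a) General data. Here $g>1$, $|x_i|^2=\nu_*$, and no two inputs are parallel. The backbone has learning rate $\chi^{-D}$. The hidden widths of the head are chosen from the top down, then $D$, then $n$, each sufficiently large given the earlier choices.*

*(b) Nearly orthogonal data. Here $g>0$ and $D=0$. The hidden widths are chosen from the top down, each sufficiently large. The input Gram matrix is sufficiently close to $I$, given these widths.*

*Then, with probability greater than $1-\epsilon$, there are $\mathbf s_l\in\{\pm1\}^{n_l}$, with $\mathbf s_L=1$, such that as $t\to\infty$,*

$$
\max_i|h_l(x_i)-y_i\mathbf s_l|=e^{-(2+o(1))\Lambda_l(t)}\qquad(D<l\le L), \tag{16}
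$$

$$
\frac{W_l(t)}{\Lambda_l(t)}\to\frac{\mathbf s_l\mathbf s_{l-1}^T}{g\sqrt{n_{l-1}}}\qquad(D+1<l\le L), \tag{17}
$$

*and $|W_{D+1}(t)|\asymp\Lambda_{D+1}(t)$.*

*Proof.* We first prove the following claim by induction on $H$. For all $\kappa,\nu>0$, the reference flow of depth $H$ locks at its first level with probability greater than $1-\epsilon$, if its widths are chosen large from the top down.

For $H=1$, the equation $\dot z_i=\kappa(1-\sigma(z_i))$ gives $z_i=\frac12\log t+O(1)$ from every initial state, so the flow is locked.

For $H>1$, regard the first layer as a backbone, with $X=\kappa I$, $\beta=\nu/\kappa$ and $\eta=1$. Since $\sigma$ is odd, (15) gives $\Sigma_2=\nu'I$ and $K_2=\kappa'I$ exactly. The constants $\nu',\kappa'>0$ do not depend on any width. The induction hypothesis and Corollary 5.1 give locking at level 2, with probability greater than $1-\epsilon$, once the first layer is wide enough. The initialisation has a density, so Theorem 4 gives locking at level 1 with the same probability. This proves the claim.

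In setting (b), the claim and Corollary 5.1, with $\kappa=\nu=1$, give locking at level 1.

In setting (a), we use the decorrelation of inputs in deep random nets [Poole et al., 2016; Xiao et al., 2020], for which we include the short argument. Every $\Sigma_l$ has diagonal $\nu_*$. Expanding $\sigma(\sqrt{\nu_*}\,\cdot)$ in Hermite polynomials shows that correlations evolve by

$$
c\mapsto\psi(c)=\sum_{k\text{ odd}}a_kc^k,\qquad a_k\ge0,\quad\sum_k a_k=1,\quad a_1<1.
$$

Thus $|\psi(c)|\le|c|\,(a_1+(1-a_1)c^2)$. No two inputs are parallel, so all off-diagonal correlations tend to zero and $\Sigma_{D+1}\to\nu_*I$.

By Gaussian integration by parts, the coefficient of $(K_l)_{ii'}$ in (15) is $\psi'(c)$. Off the diagonal it tends to $a_1<1$, so the off-diagonal entries of $K_D$ are $O(\chi^{-D})$. On the diagonal it is $\chi=\psi'(1)>1$, and

$$
(K_{D+1})_{ii}=\nu_*+\nu_*\chi^{-D}\sum_{k=1}^D\chi^k.
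$$

Hence $K_{D+1}\to\kappa I$ with $\kappa=\nu_*(2\chi-1)/(\chi-1)$. Choose the head by the claim for $(\kappa,\nu_*)$. Then choose $D$ to meet the tolerance of Corollary 5.1, and finally choose $n$. This gives locking at level $q=D+1$.

In both settings, Lemma 2 gives (17), and (16) for $l>q$, once the flips and labels are restored. Locking gives $F\sim\log w\sim\Lambda_q$, which is (16) for $l=q$. Finally, $cF\le|W_q|\le C\tau$ and $\tau\asymp F$. ∎

The learning rate in (a) offsets the growth of gradients through the backbone. As the last calculation shows, the backbone still supplies a fraction $\chi/(2\chi-1)>1/2$ of the limiting kernel $K_q$.

Equation (17) shows exactly which part of the linear symmetry returns.

**Corollary 6.1.** *On the event of Theorem 6, for $D+1<l<L$,*

$$
\frac{W_{l+1}^TW_{l+1}}{|W_{l+1}|^2}-\frac{W_lW_l^T}{|W_l|^2}\to0,\qquad
|W_l|\sim\frac{\sqrt{n_l}}{g}\log|W_{l+1}|.
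$$

*Proof.* Both normalised Gram matrices tend to $\mathbf s_l\mathbf s_l^T/n_l$, and $|W_l|\sim\sqrt{n_l}\,\Lambda_l/g$. ∎

## 4 Discussion and Conclusion

We have proved, for wide tanh nets, the mechanism anticipated by [Basu et al., 2019]. Training makes samples of the same class indistinguishable in the upper layers, and adjacent layers there acquire the same normalised Gram matrix. This happens from random initialisation, without weight decay or gradient noise. By (16), the deviation from collapse in a hidden layer $l$ of the head is $\Lambda_{l+1}^{-2+o(1)}$, so higher layers collapse much faster than lower ones.

The result has several limits. The widths are chosen sequentially, and we give no quantitative bounds on them. In setting (a), the backbone depth depends on the head as well as on the data. The lower growth rates are too slow to measure, so we report no experiments. We do not settle the original ReLU conjecture.

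Equal widths, biases and several classes remain open. The most direct next step is to extend Theorem 4 to non-orthogonal inputs, where the conserved quantity (7) is unavailable. A version whose tolerance does not depend on the widths or the kernel scale would give collapse above a level fixed by the data and the gain, with one learning rate throughout.
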